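\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\gopt}{g_{\mathrm{opt}}}
\newcommand{\PTE}{\mathrm{PTE}}
\newcommand{\Mbb}{\mathbb{M}}
\newcommand{\Sbb}{\mathbb{S}}

\begin{document}

\begin{center}
{\large\bf An Elementary Derivation of the Optimal Transformation\\ of a Surrogate Marker}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A surrogate marker is easier to use in place of a primary outcome once it has been put on the scale of that outcome. Wang, Parast, Tian and Cai proposed a transformation for this purpose, which minimizes squared prediction error under treatment subject to being unbiased under control. They derived its form by a variational calculation. In this paper, we obtain it from one application of the Cauchy--Schwarz inequality, which gives existence, global optimality and uniqueness together. The argument also settles how their result must be read when some marker values occur only under control. The constant added on those values is selected by continuity, and the claim of optimality is in general false if the minimization runs over that constant too. We further give a direct proof that, under their two ordering conditions, the proportion of treatment effect explained lies between 0 and 1 when the control support is an interval. Two exact examples show that both qualifications are needed.
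\end{abstract}

\section{Introduction}

Trials whose primary outcome $Y$ takes years to observe often record an earlier marker $S$. Whether $S$ can stand in for $Y$ has been studied since Prentice (1989). Freedman et al.\ (1992) measured its value by the proportion of treatment effect explained (PTE). Wang and Taylor (2002) gave a more flexible definition, which Parast et al.\ (2016) estimated nonparametrically. Wang et al.\ (2020) suggested transforming the marker first, and found the best transformation under a working assumption that the potential outcomes in the two arms are independent. Liu et al.\ (2026) replace that assumption by a worst case over the dependence between arms.

Wang, Parast, Tian and Cai (2022), hereafter WPTC, avoid the assumption through a criterion that involves each arm separately. Their main result is a closed form for the resulting transformation $\gopt$, on which their PTE and relative power measures are built. They derive it by forming a Lagrangian, taking its Fr\'echet derivative, and evaluating the derivative at a Dirac function. A related constrained problem is solved for censored outcomes by Wang et al.\ (2024). We know of no other derivation of the WPTC formula.

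In this paper, we show that no variational calculus is needed. The control-arm constraint prescribes the inner product, in the treated arm, between a correction term and the density ratio of the marker. The loss is a constant plus the squared norm of that correction. The best correction is therefore a multiple of the density ratio. This device is classical: it is the minimum norm problem with one linear constraint (Luenberger, 1969, Chapter 3), and it is used with a density ratio in the variance bound of Hammersley (1950) and Chapman and Robbins (1951). The problem, the formula and conditions (C1) and (C2) below are due to WPTC. Our contribution is the short proof, the exact scope of the optimality claim, and a direct proof of the bounds on the PTE.

\section{Characterizing the Optimal Transformation}

\subsection{Setting and Assumptions}

For arm $a\in\{0,1\}$, let $P_a$ and $E_a$ denote probability and expectation when $(Y,S)$ has the law of the potential outcome and marker $(Y^{(a)},S^{(a)})$. We abbreviate $E_a\{\phi(S)\}$ to $E_a\phi$. Let the real-valued marker have density $f_a$ and closed support $\Omega_a$, and put $m_a(s)=E_a(Y\mid S=s)$. The density ratio $r=f_0/f_1$ is defined on $\Omega_1$, where $f_1$ is taken to be positive almost everywhere. Thus
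\begin{equation}\label{change}
E_1(r\phi)=E_0\{\phi(S)I(S\in\Omega_1)\}
\end{equation}
whenever either side exists. Write $D_c=\Omega_0\cap\Omega_1$, $D_0=\Omega_0\setminus\Omega_1$, $\Delta_{01}=m_0-m_1$, and
\[
K_1=P_0(S\in D_0),\qquad K_2=\int_{D_c}rf_0\,ds=E_1r^2,\qquad B=\int_{D_c}\Delta_{01}f_0\,ds .
\]
We make explicit the regularity that the formula of WPTC presupposes.
\begin{enumerate}
\item[(A1)] $E_1Y^2<\infty$, $E_0|Y|<\infty$ and $0<K_2<\infty$.
\item[(A2)] Either $D_0$ is empty, or its closure meets $D_c$ in a single point $s^*$. In the second case $m_0$ is continuous on $D_0\cup\{s^*\}$, and $m_1$ and $r$, as functions on $\Omega_1$, are finite and continuous at $s^*$.
\end{enumerate}
Under (A1), $K_1<1$. Also, by (\ref{change}), every $\phi$ with $E_1\phi^2<\infty$ is $P_0$-integrable on $D_c$, so $B$ is finite.

\subsection{Characterizing $\gopt$}

The problem posed by WPTC is to minimize
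\begin{equation}\label{problem}
L(g)=E_1\{Y-g(S)\}^2\quad\mbox{subject to}\quad E_0\{Y-g(S)\}=0 .
\end{equation}
The loss does not involve the values of $g$ on $D_0$, and there they require $g=m_0+b$ for a constant $b$, which we call the \emph{offset}. We say that $g$ is \emph{feasible with offset $b$} if it has this form on $D_0$, has $E_1g^2<\infty$, and satisfies the constraint in (\ref{problem}). When $D_0$ is empty the offset plays no role.

\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For each $b$, the loss $L$ has an almost everywhere unique minimizer among feasible functions with offset $b$. It is
\[
g_b(s)=\begin{cases}m_1(s)+\lambda_b\,r(s),&s\in\Omega_1,\\ m_0(s)+b,&s\in D_0,\end{cases}
\qquad\mbox{where}\quad \lambda_b=\frac{B-K_1b}{K_2}.
\]
If $D_0$ is empty, then $\gopt=m_1+\lambda r$ with $\lambda=B/K_2$ is thus the unique solution of (\ref{problem}).
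\item[(ii)] If $D_0$ is not empty, exactly one offset $c$ makes this minimizer continuous at $s^*$. The resulting function $\gopt=g_c$ equals $m_1+\lambda r$ on $\Omega_1$ and $m_0+c$ on $D_0$, where
\begin{equation}\label{constants}
\lambda=\frac{B+K_1\Delta_{01}(s^*)}{K_2+K_1r(s^*)},\qquad
c=\frac{r(s^*)B-K_2\Delta_{01}(s^*)}{K_2+K_1r(s^*)} .
\end{equation}
\end{enumerate}
\end{theorem}

These are the formulas of WPTC, Section 2.2. The proof is in Appendix \ref{appA}.

\begin{remark}
Part (i) uses neither (A2) nor the fact that $S$ is real. It holds with the same proof for discrete or vector markers, with densities relative to any dominating measure and $\Omega_a=\{f_a>0\}$.
\end{remark}

\begin{remark}
WPTC also allow $f_1(s^*)=0$. If $r(s^*)=\infty$, the limits of (\ref{constants}) are $\lambda=0$ and $c=B/K_1$. The corresponding function equals $m_1$ on $\Omega_1$. It is feasible and attains the unconstrained minimum $L(m_1)$, so it is optimal whether or not $K_2$ is finite, provided $B$ is. It is continuous at $s^*$ only if $B+K_1\Delta_{01}(s^*)=0$.
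\end{remark}

\subsection{The Role of the Offset}

Theorem \ref{main} minimizes first and then selects the offset by continuity. The derivation of WPTC proceeds in the same order. Their statement, however, can also be read as asserting optimality over all offsets at once. That reading is false in general, and the next result says exactly when.

\begin{proposition}\label{offset}
Assume (A1) and (A2), with $D_0$ not empty. Let $\mathcal G$ be the class of feasible functions, with any offset, that are continuous at $s^*$.
\begin{enumerate}
\item[(i)] $\gopt$ minimizes $L$ over $\mathcal G$ if and only if $\lambda=0$.
\item[(ii)] If $r(s^*)>0$, then $\gopt$ is the almost everywhere unique minimizer over $\mathcal G$ of
\[
L(g)+\frac{K_1}{r(s^*)}\{g(s^*)-m_1(s^*)\}^2 .
\]
\end{enumerate}
\end{proposition}

So $\gopt$ does solve a single minimization over all offsets, once the loss includes a charge for error at the junction $s^*$. The proof is in Appendix \ref{appB}.

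\section{Bounding the Proportion of Treatment Effect Explained}

Let $U=\gopt(S)$. The treatment effects on the outcome and on the transformed marker are $\Delta=E_1Y-E_0Y$ and $\Delta_{\gopt}=E_1U-E_0U$, and $\PTE=\Delta_{\gopt}/\Delta$. The constraint in (\ref{problem}) and the identity (\ref{change}) give
\begin{equation}\label{gap}
\Delta-\Delta_{\gopt}=E_1(Y-U)=-\lambda E_1r=-\lambda(1-K_1).
\end{equation}
Hence $\Delta_{\gopt}\le\Delta$ if and only if $\lambda\le0$.

Let $T_a$ be the support of $U$ under $P_a$, and put $\Sbb_a(u)=P_a(U>u)$ and $\Mbb_a(u)=E_a(Y\mid U=u)$. As in Appendix C of WPTC, we assume that $\Mbb_a$ is continuous on $T_a$. Their two conditions are
\begin{enumerate}
\item[(C1)] $\Sbb_1\ge\Sbb_0$ on the real line;
\item[(C2)] $\Mbb_1\ge\Mbb_0$ on $T_0\cap T_1$.
\end{enumerate}

\begin{theorem}\label{pte}
Assume (A1), (A2), (C1) and (C2), and suppose that $D_0$ is empty or $D_0\cup\{s^*\}$ is an interval. Then $0\le\Delta_{\gopt}\le\Delta$. In particular, $\PTE\in[0,1]$ if $\Delta\neq0$.
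\end{theorem}

The interval condition follows from (A2) whenever $\Omega_0$ is an interval. WPTC do not state it, but Example \ref{ex2} shows that it cannot be dropped. Their argument expands $\Delta_{\gopt}$ against a reference measure for $S$ and then carries the expansion over to $U$. The proof in Appendix \ref{appC} needs neither step, and only determines the sign of $\lambda$.

\begin{remark}
Substituting (\ref{constants}) into (\ref{gap}) gives
\[
\Delta-\Delta_{\gopt}=\kappa\int_{D_c}(m_1-m_0)f_0\,ds+\kappa K_1\{m_1(s^*)-m_0(s^*)\},
\qquad \kappa=\frac{1-K_1}{K_2+K_1r(s^*)},
\]
with the terms in $s^*$ omitted when $D_0$ is empty. The first term is the residual treatment effect of Parast et al.\ (2016) for the reference measure $\kappa f_0\,ds$ on $D_c$. This recovers the relation between the two PTE measures computed in Appendix C of WPTC.
\end{remark}

\section{Numerical Examples}

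In both examples $Y^{(a)}=m_a(S^{(a)})$, the treated marker $S^{(1)}$ is uniform on $[0,1]$, and $s^*=1$. All values are exact.

\begin{example}[Changing the offset can reduce the loss]\label{ex1}
Let $S^{(0)}$ be uniform on $[0,2]$, with $m_1(s)=1-s$ and $m_0(s)=-s$. Then $r=1/2$, $K_1=1/2$, $K_2=1/4$, $B=-1/2$ and $\Delta_{01}(s^*)=-1$. Hence $\lambda=-2$, $c=0$, $\gopt(s)=-s$ and $L(\gopt)=1$. The continuous function $g(s)=-s+3/4-\min(s,1)$ is feasible with offset $-1/4$, and
\[
L(g)=\int_0^1(s+1/4)^2\,ds=31/48<1 .
\]
\end{example}

\begin{example}[A gap in the control support can give $\PTE>1$]\label{ex2}
Let $S^{(0)}$ be uniform on $[0,2]\cup[3,4]$ and $m_1=5$. Let $m_0(s)$ equal $12s-4$ on $[0,1]$, $8$ on $(1,2]$, and $2$ on $[3,4]$. Then $r=1/3$, $K_1=2/3$, $K_2=1/9$, $B=-1$ and $\Delta_{01}(s^*)=3$, so $\lambda=3$ and $c=-2$. Thus $\gopt=6$ on $[0,2]$ and $\gopt=0$ on $[3,4]$. Condition (C1) is clear, and (C2) holds because $T_0\cap T_1=\{6\}$ and $\Mbb_1(6)=\Mbb_0(6)=5$. Yet $\Delta=5-4=1$ and $\Delta_{\gopt}=6-4=2$.
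\end{example}

\section{Discussion}

The transformation of WPTC is the treated-arm regression function plus the smallest correction that removes its bias under control. Seen this way, its derivation requires no existence theorem for multipliers, no functional derivative, and no separate check that a stationary point is a minimum. When $\Omega_0\subseteq\Omega_1$, their optimality claim and their bounds on the PTE hold as stated. Otherwise the formula is unchanged, but optimality must be understood as in Theorem \ref{main} or Proposition \ref{offset}(ii), and the upper bound on the PTE needs a condition on the support.

Our results concern population quantities. We have not revisited the large sample theory for the kernel estimator of $\gopt$ or for the estimated relative power.

\appendix
\bigskip
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Derivation of $\gopt$: proof of Theorem \ref{main}}\label{appA}

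Let $g=m_1+h$ on $\Omega_1$, with $E_1h^2<\infty$, and let $g=m_0+b$ on $D_0$. Conditioning on $S$ and using (\ref{change}),
\begin{equation}\label{key}
L(g)=L(m_1)+E_1h^2,\qquad E_0\{g(S)-Y\}=E_1(rh)+K_1b-B .
\end{equation}
So the task is to minimize $E_1h^2$ subject to $E_1(rh)=B-K_1b$. Since $E_1r^2=K_2$, the Cauchy--Schwarz inequality gives
\[
E_1h^2\ge (B-K_1b)^2/K_2,
\]
with equality exactly when $h$ is almost surely a multiple of $r$. The only multiple that meets the constraint is $\lambda_br$. This proves (i).

By (A2), $g_b$ is continuous at $s^*$ if and only if $m_1(s^*)+\lambda_br(s^*)=m_0(s^*)+b$. Together with the definition of $\lambda_b$, this is the linear system
\[
K_2\lambda_b+K_1b=B,\qquad r(s^*)\lambda_b-b=\Delta_{01}(s^*).
\]
As $K_2+K_1r(s^*)>0$, its unique solution is (\ref{constants}). This proves (ii). \qed

\section{Varying the offset: proof of Proposition \ref{offset}}\label{appB}

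(i) If $\lambda=0$, then $L(\gopt)=L(m_1)$, which is minimal by (\ref{key}). Suppose $\lambda\ne0$. The set $D_0$ is nonempty and relatively open in $\Omega_0$, so $K_1>0$. Let $d(s)=\min\{1,\mathrm{dist}(s,D_0)\}$. It is positive on $D_c\setminus\{s^*\}$, so $E_0d>0$. The function $k=1-d/E_0d$ is bounded and continuous, equals 1 on $D_0$, and has $E_0k=0$. Hence $\gopt+tk\in\mathcal G$ for all $t$, and $E_1(rk)=-K_1$ by (\ref{change}). By (\ref{key}),
\[
L(\gopt+tk)-L(\gopt)=-2t\lambda K_1+t^2E_1k^2,
\]
which is negative for small $t$ with the sign of $\lambda$.

(ii) For $g\in\mathcal G$ and $h=g-m_1$, continuity gives $b=h(s^*)-\Delta_{01}(s^*)$. Let $Q$ be the law of $S^{(1)}$ plus a point mass $K_1/r(s^*)$ at $s^*$. By (\ref{key}), the penalized loss is $L(m_1)+\int h^2\,dQ$, and the constraint is
\[
\int rh\,dQ=B+K_1\Delta_{01}(s^*).
\]
Since $\int r^2\,dQ=K_2+K_1r(s^*)$, the Cauchy--Schwarz inequality shows that the minimum is attained exactly when $h=\lambda r$ $Q$-almost everywhere. This includes the point $s^*$, so $b=c$. \qed

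\section{Bounds on the PTE: proof of Theorem \ref{pte}}\label{appC}

As in WPTC, (C1) gives $\Delta_{\gopt}=\int\{\Sbb_1(u)-\Sbb_0(u)\}\,du\ge0$. By (\ref{gap}), it remains to exclude $\lambda>0$. Continuity of $\Mbb_a$ is used below to pass from almost sure statements to statements at every point of a support.

Suppose $\lambda>0$. Then $E_1(Y-U\mid S)=-\lambda r(S)\le0$, so (C2) gives
\begin{equation}\label{sandwich}
\Mbb_0(u)\le\Mbb_1(u)\le u\qquad\mbox{for } u\in T_0\cap T_1 .
\end{equation}

We claim that $\Mbb_0(u)\le u$ also holds on $T_0\setminus T_1$, and may assume this set is nonempty. By (\ref{change}),
\[
P_0(S\in\Omega_1,\ U\notin T_1)=E_1\{r(S)I(U\notin T_1)\}=0 .
\]
Thus, under control, $U\notin T_1$ almost surely implies $S\in D_0$, where $m_0=\gopt-c$. It follows that $\Mbb_0(u)=u-c$ on $T_0\setminus T_1$, and that $\gopt(s)\notin T_1$ for some $s\in D_0$. By continuity, $J=\gopt(D_0\cup\{s^*\})$ is an interval contained in $T_0$, and its point $\gopt(s^*)$ lies in $T_1$. Since $T_1$ is closed, some $u^*\in J\cap T_1$ is a limit of points of $J\setminus T_1$. There $u^*-c=\Mbb_0(u^*)\le u^*$ by (\ref{sandwich}). So $c\ge0$, which proves the claim.

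Now $\Mbb_0(u)\le u$ throughout $T_0$, while $E_0\{\Mbb_0(U)-U\}=0$ by the constraint. Hence $\Mbb_0(u)=u$ on $T_0$, and (\ref{sandwich}) forces $\Mbb_1(u)=u$ on $T_0\cap T_1$. Using (\ref{change}) once more,
\[
0=E_1\{(Y-U)I(U\in T_0)\}=-\lambda E_1\{r(S)I(U\in T_0)\}=-\lambda(1-K_1)<0,
\]
a contradiction. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics} 22, 581--586.

Freedman, L. S., Graubard, B. I. and Schatzkin, A. (1992). Statistical validation of intermediate endpoints for chronic diseases. \emph{Statistics in Medicine} 11, 167--178.

Hammersley, J. M. (1950). On estimating restricted parameters. \emph{Journal of the Royal Statistical Society, Series B} 12, 192--240.

Liu, M., Jiang, T., Zhan, K., Zhang, Z. and Wang, X. (2026). A distributionally robust framework for safe and generalizable utilization of surrogate markers. arXiv:2611.18970.

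Luenberger, D. G. (1969). \emph{Optimization by Vector Space Methods}. Wiley, New York.

Parast, L., McDermott, M. M. and Tian, L. (2016). Robust estimation of the proportion of treatment effect explained by surrogate marker information. \emph{Statistics in Medicine} 35, 1637--1653.

Prentice, R. L. (1989). Surrogate endpoints in clinical trials: definition and operational criteria. \emph{Statistics in Medicine} 8, 431--440.

Wang, X., Cai, T., Tian, L. and Parast, L. (2024). Model-free approach to evaluate a censored intermediate outcome as a surrogate for overall survival. arXiv:2412.14129.

Wang, X., Parast, L., Tian, L. and Cai, T. (2020). Model-free approach to quantifying the proportion of treatment effect explained by a surrogate marker. \emph{Biometrika} 107, 107--122.

Wang, X., Parast, L., Tian, L. and Cai, T. (2022). Towards optimal use of surrogate markers to improve power. arXiv:2209.08414. Published in \emph{Statistica Sinica} 35 (2025), 1091--1109. All our comparisons refer to the arXiv version.

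Wang, Y. and Taylor, J. M. G. (2002). A measure of the proportion of treatment effect explained by a surrogate marker. \emph{Biometrics} 58, 803--812.

\endgroup
\end{document}
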